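\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hmin}{H_{\mathrm{min}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}

\begin{document}

\title{{\bf A short proof of the expander matrix Chernoff bound\\
for trace distance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Sen's smooth expander matrix Chernoff bound, which
controls the trace distance between the mean of an ensemble of quantum
states and its average along a stationary expander walk. The original proof
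bounds the expected distance and then develops a martingale method,
called bounded excision, for the fluctuations. We replace both stages by a
single scalar inequality, averaged over a Gaussian matrix. The only tools
are the inequalities of Cauchy--Schwarz, Jensen and Markov, and Hoeffding's
lemma.

The argument also improves the bound. For a regular graph with second
absolute eigenvalue below $1/4$ and smoothing parameter
$\epsilon \leq 1/144$, a stationary walk whose length $K$ meets Sen's entropy
condition has trace distance above $2\sqrt{\epsilon} + \delta$ with
probability at most $\exp(-K\delta^2/8)$. The logarithmic losses in the
exponent disappear, and the required length drops by a logarithmic factor.
\end{abstract}

\section{Introduction}
By the inequalities of Chernoff \cite{Che52} and Hoeffding \cite{Hoe63},
an average of independent bounded samples is exponentially unlikely to be
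far from its mean. Ahlswede and Winter \cite{AW02} allowed the samples to be
matrices, and Gillman \cite{Gil98} allowed them to come from a random walk
on an expander. Garg, Lee, Song and Srivastava \cite{GLSS18} allowed both.
These matrix bounds measure the error in operator norm, and they pay a factor
of the dimension.

{\em Classical quantum soft covering} calls for the trace norm instead. We are
given a probability distribution $p$ on a finite set $X$ and, for each
$x \in X$, a density matrix $\rho_x$ on a Hilbert space $M$. We draw
samples $x_1, \ldots, x_K$ and want a tail bound, free of the dimension
of $M$, for
\[
\Delta := \left\| \frac{1}{K} \sum_{i=1}^K \rho_{x_i} - \rho^M \right\|_1,
\qquad \mbox{where } \rho^M := \sum_x p(x) \rho_x .
\]
For expander walks, Sen proved such a bound in terms of a smooth
conditional min entropy.
\begin{quote}
{\bf \cite[Theorem 6]{Sen25}}
Let $G$ be a constant degree expander on $X$ whose second largest eigenvalue
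in absolute value has absolute value $\lambda < 1/4$. Let $p$ be uniform and
let $x_1, \ldots, x_K$ be a stationary walk on $G$. Let $\delta > 0$, and let
$\epsilon > 0$ be sufficiently small. If
\begin{equation}
\label{eq:senK}
\log K > \log |X| + \log \log |X| - \Hmin^\epsilon(X|M)_\rho
+ \log \epsilon^{-1},
\end{equation}
then
\begin{equation}
\label{eq:sentail}
\Pr[\Delta > 2\sqrt{\epsilon} + \delta] \leq
2 \exp\left(-\frac{K \delta^2 (\log \lambda^{-1})^2}
{10 (\log |X| + \log K - \log \log |X|)^2}\right).
\end{equation}
\end{quote}
Most of the technical work in \cite{Sen25} goes into this theorem. First,
$\E[\Delta]$ is bounded by a second moment calculation that treats close and
distant pairs of samples separately. Then $\Delta - \E[\Delta]$ is written as
a sum of martingale differences, and each difference is bounded by excising
stretches of the walk long enough for it to mix. One could shorten the second
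stage by quoting Paulin's bounded differences inequality for Markov chains
\cite{Pau15}. That moves the work into a coupling theorem and leaves the first
stage in place. It also loses the mixing time, of order $\log |X|$, in the
exponent. Rao's bound for general norms \cite{Rao25} avoids the mixing time,
but it uses generic chaining and depends on the dimension.

Our proof has no separate bound in expectation, no martingale, and no coupling
or mixing estimate. We write down a positive function $Z$ of the walk with
$\E[Z] \leq 1$, and show that $Z$ is exponentially large whenever $\Delta$ is
large. This gives Theorem~\ref{thm:general} below, which holds for every
stationary reversible finite Markov chain with $\lambda < 1$. For
expanders with $\lambda < 1/4$ and $\epsilon \leq 1/144$ it becomes
Theorem~\ref{thm:expander}: the term $\log \log |X|$ can be deleted from
(\ref{eq:senK}), and the tail probability is at most $\exp(-K\delta^2/8)$.
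Corollary~\ref{cor:sen} recovers the quoted statement with its constants.

We combine two known ideas, and prove what we need of each. The first is to
compare the walk with the chain that stays put with probability $\lambda$ and
otherwise takes a fresh sample. This is due to Le\'on and Perron \cite{LP04},
and was developed in \cite{Mia14, FJS21}. Our Lemma~\ref{lem:scalar} is a
reparametrisation of the resolvent criterion from that line of work, in the
style of Donsker and Varadhan \cite{DV75}. Its Cauchy--Schwarz step appears in
Kachaiev's short proof of the scalar and operator norm Hoeffding inequalities
for Markov chains \cite[proof of Lemma 3]{Kac26}. The second idea is to control
all linear tests at once by translating a Gaussian. This is the PAC-Bayesian
argument that Catoni and Giulini \cite[Proposition 3.3]{CG17} and
Zhivotovskiy \cite{Zhi21} use for independent samples. Our contribution
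is to put the scalar inequality in a form with no boundedness assumption.
The Gaussian average can then be taken directly, and the smoothing error can
be carried in the same exponent.

The paper \cite{Sen25} also contains a multipartite bound for independent
samples. For completeness, Section~\ref{sec:multi} gives a condensed,
self-contained version of its known proof. We show there that the bound needs
a correction when the sampling distribution differs from the target
distribution. The expander bound does not depend on that section.

\section{Preliminaries}
All sets are finite and all Hilbert spaces are finite dimensional. We write
$\log$ for the binary and $\ln$ for the natural logarithm. The trace, Frobenius
and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$.
A {\em subnormalised state} is a positive semidefinite matrix of trace at most
one. Its negative powers are taken on its support. Hermitian matrices form a
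real Euclidean space under the inner product $\Tr[AB]$. For $h: X \to \R$ we put
$\E_p[h] := \sum_x p(x) h(x)$.

\begin{definition}[Smooth conditional min entropy]
\label{def:hmin}
Let $0 < \epsilon < 1$ and
$\rho^{XM} := \sum_x p(x) \ket{x}\bra{x} \otimes \rho_x$. Then
$\Hmin^\epsilon(X|M)_\rho$ is the largest $H$ for which some subnormalised
state $\omega^{XM}$ satisfies
\[
\|\omega^{XM} - \rho^{XM}\|_1 \leq \epsilon
\qquad \mbox{and} \qquad
\omega^{XM} \leq 2^{-H} \, I^X \otimes \omega^M .
\]
\end{definition}
Taking traces shows that $\Hmin^\epsilon(X|M)_\rho \leq \log |X|$. The
definition printed in \cite{Sen25} minimises over $\omega^{XM}$ where we
maximise. Our quantity is at least as large, so our results cover that
reading as well.

\begin{definition}[Stationary walk]
Let $P$ be a transition matrix on $X$, reversible with respect to a
distribution $p$ of full support. Thus $P$ is self-adjoint for
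$\langle f, h \rangle := \E_p[fh]$. Let $\lambda$ be the largest absolute value
of an eigenvalue of $P$ on the functions of mean zero. A {\em stationary walk}
$x_1, \ldots, x_K$ has $x_1 \sim p$ and moves according to $P$.
\end{definition}
For the random walk on an undirected regular graph, $p$ is uniform. In general,
splitting $h$ into its mean and a function of mean zero gives
\begin{equation}
\label{eq:gap}
|\langle h, P h \rangle| \leq (1-\lambda) \E_p[h]^2 + \lambda \E_p[h^2].
\end{equation}
This is our only use of expansion.

We need the following dual form of the standard matrix weighted
Cauchy--Schwarz inequality.
\begin{fact}
\label{fact:cs}
Let $\sigma$ be a subnormalised state. Let $T$, $Y$ be Hermitian with
$\|T\|_\infty \leq 1$ and $\supp(Y) \subseteq \supp(\sigma)$. Put
$u := \sigma^{1/4} T \sigma^{1/4}$ and $v := \sigma^{-1/4} Y \sigma^{-1/4}$.
Then $\Tr[uv] = \Tr[TY]$ and $\|u\|_2 \leq 1$. In particular,
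$\|Y\|_1 \leq \|v\|_2$.
\end{fact}
Indeed, the equality is cyclicity of the trace, and
$\|u\|_2^2 = \Tr[(T\sigma^{1/2})^2] \leq \|T\sigma^{1/2}\|_2^2 \leq \Tr \sigma$.
For the last claim, take $T$ to be the sign of $Y$.

We also need Hoeffding's lemma \cite{Hoe63}.
\begin{fact}
\label{fact:hoeffding}
If a real random variable $\xi$ takes values in an interval of length $\ell$,
then $\ln \E[e^{\theta \xi}] \leq \theta \E[\xi] + \theta^2 \ell^2 / 8$ for
all $\theta > 0$.
\end{fact}

\section{Soft covering in concentration for expander walks}
\label{sec:expander}
Fix a stationary walk $x_1, \ldots, x_K$ with $\lambda < 1$. Let $Q_x$ be the
distribution that outputs $x$ with probability $\lambda$, and a fresh sample
from $p$ otherwise. For $f: X \to \R$, define the random variable
\[
\Phi(f) := \sum_{i=1}^K
\left( f(x_i) - \ln \E_{y \sim Q_{x_i}}\big[e^{f(y)}\big] \right).
\]
For independent samples we have $\lambda = 0$, and clearly
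$\E[e^{\Phi(f)}] = 1$. The inequality survives for all $\lambda$.

\begin{lemma}
\label{lem:scalar}
For every $f: X \to \R$, we have $\E[e^{\Phi(f)}] \leq 1$.
\end{lemma}
\begin{proof}
Adding a constant to $f$ does not change $\Phi(f)$, so assume $\E_p[e^f] = 1$.
Then $e^{\Phi(f)} = \prod_i w(x_i)$, where $1/w := (1-\lambda) e^{-f} + \lambda$.
By Cauchy--Schwarz, $\E_p[h]^2 \leq \E_p[h^2 e^{-f}]$ for every $h$. Hence
\begin{equation}
\label{eq:w}
\E_p[h]^2 \leq (1-\lambda) \E_p[h]^2 + \lambda \E_p[h^2] \leq \E_p[h^2 / w].
\end{equation}
Taking $h = w$ gives $\E_p[w] \leq 1$. Let $W$ be multiplication by $\sqrt{w}$.
Applying (\ref{eq:gap}) and (\ref{eq:w}) to $Wh$ gives
$|\langle h, WPWh \rangle| \leq \langle h, h \rangle$, so the self-adjoint
operator $WPW$ has norm at most one. Therefore
\[
\E\Big[\prod_{i=1}^K w(x_i)\Big]
= \langle \sqrt{w}, (WPW)^{K-1} \sqrt{w} \rangle \leq \E_p[w] \leq 1 .
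\]
\end{proof}

We now average this inequality over a Gaussian choice of $f$. The matrices
$\tau_x$ below play the role of the smoothed ensemble.

\begin{theorem}[Soft covering along a reversible chain]
\label{thm:general}
Let $x_1, \ldots, x_K$ be a stationary walk with $\lambda < 1$, and let
$\rho_x$, $x \in X$, be density matrices. Suppose that a subnormalised state
$\sigma$, a number $D > 0$ and matrices $\tau_x$ satisfy
\[
0 \leq \tau_x \leq D \sigma \ \mbox{ for all } x,
\qquad
\sum_x p(x) \|\rho_x - \tau_x\|_1 \leq \epsilon .
\]
Then for every $\delta > 0$,
\[
\Pr\left[\Delta > 4\epsilon + \frac{1}{1-\lambda}\sqrt{\frac{3D}{2K}}
+ \delta\right]
\leq \exp\left(-\frac{2 (1-\lambda)^2 K \delta^2}{9}\right).
\]
\end{theorem}
\begin{proof}
Replace $\tau_x$ by $0$ whenever $\|\rho_x - \tau_x\|_1 > 1/2$, and then put
$r(x) := \|\rho_x - \tau_x\|_1$. Each error has at most doubled, so
$\E_p[r] \leq 2\epsilon$. Moreover $\Tr \tau_x \leq 3/2$ for all $x$, so the
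matrices $v_x := \sigma^{-1/4} \tau_x \sigma^{-1/4}$ satisfy
\[
\|v_x\|_2^2 = \Tr[\tau_x \, \sigma^{-1/2} \tau_x \sigma^{-1/2}]
\leq D \Tr \tau_x \leq V := 3D/2 .
\]
Set $\theta := 4(1-\lambda)\delta/9$ and $s^2 := \theta/\sqrt{KV}$. Let $g$ be
a centred Gaussian in the space of Hermitian matrices, with covariance $s^2$
times the identity. Define
\[
f_g(x) := \theta r(x) + \Tr[g v_x],
\qquad
Z := \E_g\big[e^{\Phi(f_g)}\big].
\]
Then $Z$ is a positive function of the walk, and $\E[Z] \leq 1$ by
Lemma~\ref{lem:scalar}.

We bound $Z$ from below for each fixed outcome $x_1, \ldots, x_K$. Let $T$ be
the sign of $\frac{1}{K}\sum_i \rho_{x_i} - \rho^M$ and put
$a(x) := \Tr[T \rho_x] \in [-1,1]$, so that
$\Delta = \frac{1}{K} \sum_i a(x_i) - \E_p[a]$. Put
$c(x) := r(x) + \Tr[T \tau_x]$. Then $a \leq c \leq a + 2r$. For each $x$,
either $r(x) \leq 1/2$, or $\tau_x = 0$ and $c(x) = 1$. Thus
\begin{equation}
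\label{eq:c}
-1 \leq c \leq 2,
\qquad
\frac{1}{K} \sum_{i=1}^K c(x_i) - \E_p[c] \geq \Delta - 4\epsilon .
\end{equation}
Let $u := \sigma^{1/4} T \sigma^{1/4}$. By Fact~\ref{fact:cs}, $\|u\|_2 \leq 1$
and $f_{g + \theta u}(x) = \theta c(x) + \Tr[g v_x]$. Translate the variable in
the Gaussian integral by $\theta u$, and apply Jensen's inequality:
\begin{equation}
\label{eq:shift}
\ln Z = \ln \E_g\left[\exp\left(\Phi(f_{g + \theta u})
- \frac{\theta \Tr[gu]}{s^2} - \frac{\theta^2 \|u\|_2^2}{2s^2}\right)\right]
\geq \E_g[\Phi(f_{g + \theta u})] - \frac{\theta^2}{2s^2}.
\end{equation}
To estimate the summands of $\Phi$, note that
$\E_g[f_{g + \theta u}(x)] = \theta c(x)$, while
\begin{align*}
\E_g\left[\ln \E_{y \sim Q_x}\big[e^{f_{g + \theta u}(y)}\big]\right]
&\leq \ln \E_{y \sim Q_x}\big[e^{\theta c(y) + s^2 \|v_y\|_2^2/2}\big] \\
&\leq \frac{s^2 V}{2} + \theta \big((1-\lambda) \E_p[c] + \lambda c(x)\big)
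+ \frac{9\theta^2}{8}.
\end{align*}
The first step uses Jensen's inequality and
$\E_g[e^{\Tr[gv]}] = e^{s^2\|v\|_2^2/2}$. The second uses
Fact~\ref{fact:hoeffding} with $\ell = 3$. Sum over $x = x_1, \ldots, x_K$ and
substitute in (\ref{eq:shift}). By (\ref{eq:c}), and since
$K s^2 V/2 + \theta^2/(2s^2) = \theta \sqrt{KV}$, we get
\[
\ln Z \geq K \theta \left( (1-\lambda)(\Delta - 4\epsilon)
- \sqrt{V/K} - \frac{9\theta}{8} \right).
\]
On the event in the statement, the right hand side exceeds
$K\theta((1-\lambda)\delta - 9\theta/8) = 2(1-\lambda)^2 K \delta^2/9$.
Markov's inequality for $Z$ finishes the proof.
\end{proof}

It remains to substitute the parameters of the expander setting.

\begin{theorem}[Smooth expander matrix Chernoff bound]
\label{thm:expander}
Let $x_1, \ldots, x_K$ be a stationary walk on an undirected regular graph with
vertex set $X$, $|X| \geq 2$, and $\lambda < 1/4$. Let $p$ be uniform,
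$0 < \epsilon \leq 1/144$ and $\delta > 0$. If
\[
\log K \geq \log |X| - \Hmin^\epsilon(X|M)_\rho + \log \epsilon^{-1},
\]
then
\[
\Pr\left[\left\| \frac{1}{K} \sum_{i=1}^K \rho_{x_i} - \rho^M \right\|_1
> 2\sqrt{\epsilon} + \delta\right]
\leq \exp\left(-\frac{K\delta^2}{8}\right).
\]
\end{theorem}
\begin{proof}
Let $\omega^{XM}$ attain $H := \Hmin^\epsilon(X|M)_\rho$ in
Definition~\ref{def:hmin}. Put $\tau_x := |X| \bra{x} \omega^{XM} \ket{x}$,
$\sigma := \omega^M$ and $D := |X| 2^{-H}$. Passing to diagonal blocks preserves
operator inequalities and does not increase the trace norm, so
Theorem~\ref{thm:general} applies. We have $D \leq \epsilon K$ and
$1 - \lambda > 3/4$. Hence $2(1-\lambda)^2/9 \geq 1/8$, and
\[
4\epsilon + \frac{1}{1-\lambda}\sqrt{\frac{3D}{2K}}
\leq \left(\frac{1}{3} + \sqrt{\frac{8}{3}}\right) \sqrt{\epsilon}
< 2\sqrt{\epsilon}.
\]
\end{proof}

Finally we check that this contains \cite[Theorem 6]{Sen25}, whose right hand
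side presupposes $\lambda > 0$.

\begin{corollary}
\label{cor:sen}
Let $G$ be an undirected $d$-regular graph on $X$ with $0 < \lambda < 1/4$.
Then (\ref{eq:senK}) implies (\ref{eq:sentail}) for all sufficiently small
$\epsilon$. If $d < |X|$ or $G$ has no loops, $\epsilon \leq 1/144$ suffices.
For an arbitrary multigraph, $\epsilon \leq \min\{1/144, 1/d\}$ suffices.
\end{corollary}
\begin{proof}
The matrix with entries $P(x,y) - 1/|X|$ has operator norm $\lambda$. If
$d < |X|$ or $G$ has no loops, then $P$ has a zero entry, so
$\lambda \geq 1/|X|$. In any case the entries of this nonzero matrix are integer
multiples of $1/(d|X|)$, so $\lambda \geq 1/(d|X|)$. Thus
$\lambda \geq \epsilon/|X|$ under either assumption. By (\ref{eq:senK}) and
$\Hmin^\epsilon(X|M)_\rho \leq \log |X|$,
\[
\log |X| + \log K - \log \log |X| > \log (|X|/\epsilon) \geq \log \lambda^{-1}.
\]
So the right hand side of (\ref{eq:sentail}) is at least
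$2\exp(-K\delta^2/10)$. Since $\log \log |X| \geq 0$,
Theorem~\ref{thm:expander} applies and gives a smaller bound.
\end{proof}

\section{Multipartite soft covering for independent samples}
\label{sec:multi}
We turn to \cite[Theorem 1]{Sen25}. The method here is not new. It is the mean
zero decomposition of \cite{CGB23, CW23}, smoothed term by term as in
\cite{Sen24}, followed by bounded differences as in \cite{Sen25}.

Let $q = q_1 \times \cdots \times q_k$ be a product distribution of full support
on $X = X_1 \times \cdots \times X_k$, let $p$ be any distribution on $X$, and
let the $\rho_x$ be density matrices. Put $F(x) := p(x) \rho_x / q(x)$, so that
$\E_q[F] = \rho^M$. Party $i$ draws $A_i$ samples from $q_i$, all samples being
independent. Let $\widehat{\rho}$ be the average of $F$ over the resulting
$A_1 \cdots A_k$ tuples. For density matrices $\alpha$ and $\beta$, the smooth
R\'enyi $2$-divergence $D_2^\epsilon(\alpha \| \beta)$ is the minimum of
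$\log \|\beta^{-1/4} \alpha' \beta^{-1/4}\|_2^2$ over subnormalised states
$\alpha'$ supported in $\supp(\beta)$ with
$\|\alpha' - \alpha\|_1 \leq \epsilon$. A subscript
$S \subseteq \{1, \ldots, k\}$ denotes restriction to the coordinates in $S$.

\begin{theorem}[Multipartite soft covering in concentration]
\label{thm:multi}
Let $0 < \epsilon < 1$, $\delta > 0$ and $L := \max_x p(x)/q(x)$. Suppose that
for every nonempty $S$,
\[
\sum_{i \in S} \log A_i >
D_2^\epsilon(\rho^{X_S M} \| q_S \otimes \rho^M) + \log \epsilon^{-2}.
\]
Then
\[
\Pr\left[\|\widehat{\rho} - \rho^M\|_1 > 2(3^k - 1)\epsilon + \delta\right]
< \exp\left(-\frac{\delta^2}{2 L^2 \sum_i A_i^{-1}}\right).
\]
\end{theorem}
\begin{proof}
Let $E_i$ average the $i$th variable over $q_i$, and let $\widehat{E}_i$ average
it over the samples of party $i$. Put $F_S := (\prod_{i \notin S} E_i) F$ and
$R_S := \prod_{i \in S} (\widehat{E}_i - E_i)$. Expanding
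$\prod_i \widehat{E}_i$ gives
$\widehat{\rho} - \rho^M = \sum_{S \neq \emptyset} R_S F_S$. Write
$|Y| := \|(\rho^M)^{-1/4} Y (\rho^M)^{-1/4}\|_2$, and let
$q_S(x_S) \tau_S(x_S)$ be the diagonal blocks of an optimal $\alpha'$ for $S$.
The hypothesis gives
\[
\E_q \|F_S - \tau_S\|_1 \leq \epsilon,
\qquad
\E_q |\tau_S|^2 \leq \epsilon^2 \prod_{i \in S} A_i .
\]
Apply the factors of $R_S$ one at a time, holding the other variables and the
other parties' samples fixed. The factor $\widehat{E}_i - E_i$ at most doubles
the mean trace norm. It multiplies the mean square of the Euclidean norm
$|\cdot|$ by at most $1/A_i$, as it averages $A_i$ independent centred terms.
So by Fact~\ref{fact:cs},
\[
\E \|R_S F_S\|_1 \leq \E \|R_S (F_S - \tau_S)\|_1
+ \big(\E |R_S \tau_S|^2\big)^{1/2} \leq (2^{|S|} + 1)\epsilon .
\]
Summing over $S$ gives
$\E \|\widehat{\rho} - \rho^M\|_1 \leq (3^k + 2^k - 2)\epsilon
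< 2(3^k - 1)\epsilon$. Now use McDiarmid's inequality \cite{McD89}: a function
of independent variables that changes by at most $b_j$ when the $j$th variable
changes exceeds its mean by $t > 0$ with probability at most
$\exp(-2t^2/\sum_j b_j^2)$. Each sample of party $i$ has $b_j = 2L/A_i$, so
$\sum_j b_j^2 = 4L^2 \sum_i A_i^{-1}$.
\end{proof}

When $p = q$ we have $L = 1$, and this is exactly the bound of
\cite[Theorem 1]{Sen25}. That theorem omits $L$ for general $p$ too, and in
that generality it is false. Take $k = 1$, a one dimensional $M$,
$X = \{0,1\}$, $p(1) = \epsilon$ and $q(1) = \eta < \epsilon$. Deleting the
letter $1$ shows that
$D_2^\epsilon \leq \log((1-\epsilon)^2/(1-\eta)) \leq 0$, so any fixed
$A > \epsilon^{-2}$ is admissible for all such $\eta$. Put
$\delta := \epsilon/(2A\eta)$. With probability $\eta$ the first sample is $1$,
and then $\widehat{\rho} - 1 \geq 2\delta - 1 > 4\epsilon + \delta$ if $\eta$ is
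small. The bound without $L$ would give
$\eta < \exp(-\epsilon^2/(8A\eta^2))$, which fails as $\eta \to 0$.

\section{Conclusion}
The expander matrix Chernoff bound for trace distance follows from the scalar
inequality $\E[e^{\Phi(f)}] \leq 1$ by one Gaussian translation. The graph enters
only through (\ref{eq:gap}). The proof never waits for the walk to mix, which is
why the size of the graph does not appear in the exponent.

We leave two questions open. The exponent in Theorem~\ref{thm:general} is
quadratic in $1 - \lambda$. This costs only a constant when $\lambda < 1/4$, but
the scalar bounds are linear in $1 - \lambda$, and one would like to match them.
It would also be interesting to extend the Gaussian argument to several parties,
each sampling from its own expander, a setting proposed in \cite{Sen25}.

\end{document}
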